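# The Expected Number of Double-Oracle Iterations Is Linear in the Support Size on Random Games of Skill

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-oracle algorithm is meant for zero-sum games whose equilibria have small support. In the worst case, however, it visits every strategy even when the equilibrium is pure. Bošanský, Kiekintveld, Lisý, and Pěchouček (2014) asked for its expected number of iterations in normal-form games, and for the best way to expand the restricted game.

We answer both questions, up to constant factors, for random games of skill. These are matrix games in which each payoff is a difference of two skills plus independent Gaussian noise. We assume that both players have comparably many strategies near their top skill, and that doubling the distance from the top multiplies this number by at most a constant. We prove that the unmodified algorithm, calling both oracles in every iteration, finds the exact equilibrium in an expected number of iterations proportional to the expected support size. The bound contains no logarithmic factor and does not otherwise depend on the size of the game.

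The proof has three ingredients: (1) best responses are at least as useful as randomly sampled strategies; (2) they rarely have much lower skill than the strategies still needed; (3) strategy profiles with few profitable deviations are close to the equilibrium.

## 1. Introduction

The double-oracle algorithm (McMahan, Gordon, & Blum, 2003) solves a small restricted game, adds a best response for each player, and repeats. It underlies the sequence-form algorithm of Bošanský et al. (2014) and the policy-space response oracles of Lanctot et al. (2017). Its usual justification is that an equilibrium needs few strategies, so few iterations should suffice.

This justification has been hard to turn into a theorem. The equilibria of restricted games can lie far from the true equilibrium, and the value of the restricted game moves in both directions. Bošanský et al. left the expected number of iterations as an open problem. They argued that normal-form games must be understood first, both to identify the games on which the method is fast and to find the optimal way of expanding the restricted game.

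We study this problem for the payoffs
$$A_{ij}=q_j-p_i+G_{ij}.$$
Here $p_i,q_j\ge0$ say how far a strategy falls short of the top skill, and the $G_{ij}$ are independent standard Gaussians. Mixing over $k$ strategies reduces the noise to about $1/\sqrt k$. The natural scale of the game is therefore a number $k$ such that each player has about $k$ strategies within $1/\sqrt k$ of the top. Depending on the skills, $k$ can be anything from a constant to the size of the game.

Our main result (Theorem 5.9) assumes that such a common $k$ exists and that the numbers of strategies satisfy a doubling condition above this scale. It states that, from any fixed initial pair of strategies,
$$\mathbb E[\text{iterations}]=\Theta(k)=\Theta\big(\mathbb E[\text{support size}]\big).$$
The constants depend only on the constant in these assumptions. An exact solution must contain the whole support. Hence, in these games, no rule that adds one strategy per player and iteration beats plain best responses by more than a constant factor in expectation. This holds even for a rule that knows the equilibrium in advance.

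We first review earlier work and the tools we need. We then define the model, analyze the early and the late iterations separately, and discuss the scope of the result.

## 2. Related Work

Zhang and Sandholm (2024) give games with a pure equilibrium on which the algorithm needs a number of iterations linear in the number of pure strategies. Hazan and Koren (2016) prove a worst-case lower bound of roughly $\sqrt n$ for all algorithms with best-response oracles in $n\times n$ games. For the unmodified algorithm on random games, we know of no earlier bound better than the number of strategies.

Several papers change the algorithm. Dinh et al. (2022) bound the regret of an online variant in terms of the number of strategies it generates. They report that this number is linear in the support size in experiments, and they leave bounding it as an open problem for double-oracle methods. Dziwoki and Horčík (2025) perturb the best responses and obtain logarithmic bounds for two particular families of games.

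Other guarantees concern different methods. Maiti, Boczar, Jamieson, and Ratliff (2023) solve any $n\times n$ game with a unique equilibrium of support $k$ by reading $O(nk^5\operatorname{polylog}n)$ payoffs. Their algorithm searches a matrix indexed by $k$-subsets. Anagnostides and Sandholm (2024) give smoothed bounds for gradient methods that are polynomial in the dimensions of the game.

Our model follows the view of games as a skill component plus a cyclic component, and it borrows its name from Czarnecki et al. (2020). Their random games are antisymmetric, while ours have independent entries. The support and the value of games with identically distributed entries were studied by Jonasson (2004), Cosson and Massoulié (2026), and Zhou (2026).

Some of our techniques have clear precedents. Cosson and Massoulié apply Gordon's inequality to the value of a random game. Its use for locating optimizers follows Thrampoulidis, Oymak, and Hassibi (2015) and Miolane and Montanari (2021). The sparsification in Lemma 5.3 is Maurey's sampling argument, familiar in games from Lipton and Young (1994).

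## 3. Technical Background

### 3.1 The Double-Oracle Algorithm

The row player maximizes $x^\top Ay$ and the column player minimizes it, where $A$ is an $n_1\times n_2$ matrix and $x,y$ are mixed strategies. We write $|\cdot|$ for the Euclidean norm. Row $i$ *violates* $(y,v)$ if $(Ay)_i>v$. Column $j$ *violates* $(x,v)$ if $(x^\top A)_j<v$.

The algorithm starts with a fixed row $i_0$ and a fixed column $j_0$. Iteration $t$ has three steps:

1. compute the equilibrium $(x_t,y_t)$ and the value $v_t$ of the restricted game;
2. add the best response to $y_t$ if it violates $(y_t,v_t)$, and add the best response to $x_t$ if it violates $(x_t,v_t)$;
3. stop if nothing was added.

Let $T$ be the number of iterations. In our model, every submatrix almost surely has a unique equilibrium (e.g., see Cosson & Massoulié, 2026, Proposition 2.1; the law of $A$ has the same null sets as theirs). A strategy outside the restricted game almost surely does not tie with any other. We ignore these null events. The equilibrium of $A$ is $(x^*,y^*)$, its value is $v^*$, and $k^*$ is the larger of its two support sizes. Clearly $k^*\le T$.

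### 3.2 Gaussian Inequalities

Let $\gamma$ be the standard Gaussian measure and $\Phi$ the normal distribution function. The vectors $g,h$ are independent and standard Gaussian.

**Correlation** (Harris, 1960). Two bounded, coordinatewise nonincreasing functions of $g$ have nonnegative covariance.

**Isoperimetry** (Borell, 1975). If $U$ contains the $d$-neighborhood of $U'$, then $\Phi^{-1}(\gamma(U))\ge\Phi^{-1}(\gamma(U'))+d$. The derivative of $\log(\Phi/(1-\Phi))$ is at least $1/2$, so
$$\gamma(U')\le e^{-d/2}\,\frac{\gamma(U)}{1-\gamma(U)}.\tag{1}$$
We also use Gaussian concentration. A $\lambda$-Lipschitz function of $g$ exceeds its mean, or its median, by $u$ with probability at most $e^{-u^2/2\lambda^2}$. The same holds for the lower tail.

**Comparison** (Gordon, 1985). Let $\xi_{ab}$ and $\xi'_{ab}$ be finite centered Gaussian arrays with equal variances. Suppose the covariances of $\xi$ are at most those of $\xi'$ for equal $a$, and at least those of $\xi'$ for distinct $a$. Then, for all thresholds $\lambda_{ab}$,
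$$\Pr[\forall a\,\exists b:\xi_{ab}\ge\lambda_{ab}]\ge\Pr[\forall a\,\exists b:\xi'_{ab}\ge\lambda_{ab}].$$

We need the following consequence. For a compact set $Y$, finitely many compact sets $X_l$, and a continuous function $f(x,y)$,
$$\Pr\Big[\min_{l,\,y\in Y}\max_{x\in X_l}\big(x^\top Gy+f\big)<0\Big]\le2\Pr\Big[\min_{l,\,y\in Y}\max_{x\in X_l}\big(|y|\,g\cdot x-|x|\,h\cdot y+f\big)\le0\Big].\tag{2}$$
To derive it, take $a=(l,y)$, $b=x$, and $\xi=x^\top Gy+g_0|x||y|$ with an independent standard Gaussian $g_0$. Take $\xi'=|y|\,g\cdot x-|x|\,h\cdot y$. The covariances differ by $(|x||x'|-x\cdot x')(|y||y'|-y\cdot y')$, which is nonnegative and vanishes for $y=y'$. Restrict to the event $g_0\le0$, which has probability $1/2$, and pass to the limit over finite subsets.

## 4. Random Games of Skill

### 4.1 The Model

Fix *gaps* $p_i\ge0$ for the rows and $q_j\ge0$ for the columns. Let $A_{ij}=q_j-p_i+G_{ij}$ with independent standard Gaussians $G_{ij}$. Other noise levels reduce to this one by scaling. Write $G_i$ for the $i$-th row of $G$. Let $N_1(r)$ and $N_2(r)$ be the numbers of rows and columns with gap at most $r$.

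**Definition 4.1** *Let $k\ge1$ be an integer, $D\ge2$, and $\delta=k^{-1/2}$. The gaps are $(k,D)$-regular if, for $a=1,2$,*
$$k\le N_a(\delta)\le Dk\qquad\text{and}\qquad N_a(2r)\le D\,N_a(r)\ \text{ for all }r\ge\delta.$$

We assume regularity from now on. The letters $c,C$ denote positive constants that depend only on $D$ and may change between occurrences. Subscripted constants are fixed once chosen. Put $\alpha=\log_2D$. Summing over dyadic ranges of gaps gives, for $R\ge1$ and $r\ge\delta$,
$$N_a(R\delta)\le D^2R^\alpha k,\qquad\sum_ie^{-p_i/(Rr)}\le CR^\alpha N_1(r).\tag{3}$$

The *spread* of a mixed strategy is $\operatorname{sp}(x)=|x|+p\cdot x$ or $\operatorname{sp}(y)=|y|+q\cdot y$. It is small when the strategy mixes over many skilled actions.

Replacing $A$ by $-A^\top$ exchanges the players and preserves the model. Every statement about rows below therefore has a counterpart for columns.

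### 4.2 Runs with Deleted Rows

The *score* of row $i$ in iteration $t$ is $G_i\cdot y_t-p_i=(Ay_t)_i-q\cdot y_t$. The *threshold* $\tau_t$ is the largest score of any row of the game.

For a set $F$ of rows not containing $i_0$, the *$F$-run* is the run of the algorithm on the game with $F$ deleted. It is independent of the rows in $F$. Consider the first iteration of the $F$-run in which some row of $F$ would score above the threshold of that run. The true run has the same restricted games up to and including this iteration, and it adds a row of $F$ there. The thresholds agree in all earlier iterations. If there is no such iteration, the two runs coincide. These claims hold because the column oracle reads only rows of the restricted game.

Let $\mathcal G_r=\{i\ne i_0:p_i\le r\}$. Let $t(r,M)$ be the iteration in which the $M$-th row of $\mathcal G_r$ is added, or the last iteration if this never happens. Let $S(r,M)$ be the set of rows of $\mathcal G_r$ added up to and including that iteration.

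## 5. Theoretical Results

We first show that the algorithm reaches strategies of spread $O(\delta)$ at a cost of $O(k)$ iterations. We then prove that the equilibrium is stable, and use stability to count the remaining iterations.

### 5.1 Early Iterations

A crude bound handles bounded $k$ and events of very small probability.

**Lemma 5.1** *For some $C_1$, we have $\mathbb E T^2\le C_1k^{C_1}$ and $\Pr[T>C_1k^{C_1}]\le Ce^{-ck}$.*

**Proof** Let $\tilde p,\tilde q$ equal $p,q$, except that $\tilde p_{i_0}=\tilde q_{j_0}=0$. Put
$$W=\max\Big\{1,\ \max_{i,j}\big(|G_{ij}|-(\tilde p_i+\tilde q_j)/8\big)\Big\}.$$
Suppose that all restricted columns have $\tilde q_j\le5W$. An added row $i$ scores at least as much as a fixed row $i_1$ with $p_{i_1}\le1$. Hence
$$p_i\le p_{i_1}+(G_i-G_{i_1})\cdot y_t\le3W+(p_i+11W)/8,$$
so $p_i\le5W$. By induction and symmetry, every added strategy has gap at most $5W$. Thus $T\le1+N_1(5W)+N_2(5W)\le Ck^CW^\alpha$. A union bound and (3) give $\Pr[W>w]\le Ck^Ce^{-w^2/2}$ for $w\ge1$. Both claims follow. □

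From now on $k$ exceeds a sufficiently large constant depending on $D$. The next lemma says that rows selected as best responses are at least as good as fresh random rows.

**Lemma 5.2** *If $f$ is positive, bounded and coordinatewise nonincreasing, then*
$$\mathbb E\prod_{i\in S(r,M)}\frac{f(G_i)}{\mathbb Ef(g)}\le1.$$

**Proof** Condition on $G_{i_0}$ and on the sequence of rows added through iteration $t(r,M)$, including their complete noise vectors. This determines $y_s$ and $\tau_s$ for all $s\le t(r,M)$.

The only information about any other row $i$ is that $G_i\cdot y_s-p_i\le\tau_s$ for these $s$. The other rows are therefore conditionally independent. Since $y_s\ge0$, each is a standard Gaussian conditioned on a downward closed set. By Harris's inequality, its conditional mean of $f$ is at least $\mathbb Ef(g)$.

The product over all of $\mathcal G_r$ has expectation one. Integrating out the factors outside $S(r,M)$ proves the claim. □

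Enough skilled rows punish every column strategy of large spread.

**Lemma 5.3** *There is a constant $C_2$ with the following property. Let $r\ge\delta$, $1\le M\le|\mathcal G_r|$, and $\Lambda=\log\big(e(N_1(r)+N_2(r))/M\big)$. Suppose that $M\ge C_2\Lambda^2\max\{1,r^{-2}\}$. Let $S$ be either $S(r,M)$ or a fixed $M$-subset of $\mathcal G_r$. With probability at least $1-Ce^{-M/40}$, either $|S|<M$, or for every mixed strategy $y$ at least $M/30$ rows $i\in S$ satisfy*
$$(Ay)_i\ge\operatorname{sp}(y)/2-2r.\tag{4}$$

**Proof** There are at most $e^{\Lambda M}$ subsets of $\mathcal G_r$ of size $M$. Also $\mathbb Ee^{G_{ij}^2/4}=\sqrt2$ and $\sum_je^{-q_j/r}\le CMe^\Lambda$. A union bound shows that, with probability at least $1-Ce^{-M}$, all these subsets $S$ and all columns $j$ satisfy
$$\sum_{i\in S}G_{ij}^2\le4M(4\Lambda+q_j/r).\tag{5}$$

Given $y$, put $z=ry/(r+q\cdot y)$. Then $\sum_jz_j\le1$ and $q\cdot z\le r$. Let $\nu=\lceil10^5\Lambda/r^2\rceil$. Let $z'$ be the average of $\nu$ independent vectors, each equal to the $j$-th unit vector with probability $z_j$ and to zero otherwise. Over this sampling, (5) gives
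$$\mathbb E|z'-z|^2\le\frac1\nu,\qquad\mathbb E\,q\cdot z'\le r,\qquad\mathbb E\sum_{i\in S}\big(G_i\cdot(z'-z)\big)^2\le\frac{20M\Lambda}\nu.$$
By Markov's inequality, some outcome is within a factor of four of all three bounds. It satisfies $|z'-z|\le r/4$ and $q\cdot z'\le4r$. It also satisfies $|G_i\cdot(z'-z)|\le r/4$ for all but $M/60$ rows of $S$.

Such a $z'$ is a multiset of at most $\nu$ columns with total gap at most $4r\nu$. For $0<u\le1/2$, the number of these multisets is at most
$$u^{-\nu}e^{4\nu}\prod_j\big(1-ue^{-q_j/r}\big)^{-1}\le\exp\big(\nu(4+\log(1/u))+CuMe^\Lambda\big).$$
Take $u=ce^{-\Lambda}$ with $c$ small, and then take $C_2$ large. The count is then at most $e^{M/40}$.

Fix one $z'$, and let $f(g)$ equal $1/e$ if $g\cdot z'\ge|z'|$ and $1$ otherwise. This function is nonincreasing, and $\mathbb Ef(g)\le e^{-1/10}$. Apply Lemma 5.2, or independence if $S$ is fixed. The probability that $|S|=M$ and at most $M/20$ rows of $S$ have $G_i\cdot z'\ge|z'|$ is at most $e^{-M/20}$. Take a union bound over $z'$.

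Outside the exceptional events, at least $M/20-M/60=M/30$ rows of $S$ have $G_i\cdot z\ge|z|-r/2$. Rescaling gives $G_i\cdot y\ge|y|-(r+q\cdot y)/2$. Together with $p_i\le r$, this implies (4). □

Conversely, strategies of small norm rarely draw unskilled responses.

**Lemma 5.4** *Let $r\ge\delta$ and $1\le M\le|\mathcal G_r|/2$. The expected number of iterations $t\le t(r,M)$ in which $|y_t|\le16r$ and a row is added is at most $CM$.*

**Proof** Rows of $\mathcal G_r$ account for at most $M$ iterations. Fix $i\ne i_0$ with $p_i>r$. In the $\{i\}$-run, with $s$ ranging up to that run's $t(r,M)$, define
$$U=\{g:\exists s,\ g\cdot y_s-r>\tau_s\},\qquad U'=\{g:\exists s,\ |y_s|\le16r,\ g\cdot y_s-p_i>\tau_s\}.$$
If the true run adds $i$ in a counted iteration, then $G_i\in U'$. The set $U$ contains the $(p_i-r)/(16r)$-neighborhood of $U'$. By (1), the probability of this event is at most
$$e^{-(p_i-r)/(32r)}\ \mathbb E\frac{\gamma(U)}{1-\gamma(U)}.\tag{6}$$

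To bound the expectation, take $i'\in\mathcal G_r$. Define $U''$ like $U$, but in the $\{i,i'\}$-run and with $p_{i'}$ in place of $r$. Suppose the $\{i\}$-run has not added $i'$ by its iteration $t(r,M)$. Then the two runs agree so far, $U\subseteq U''$, and $G_{i'}\notin U''$. Since $G_{i'}$ is independent of $U''$,
$$\mathbb E\frac{\mathbf 1[i'\text{ not added}]}{1-\gamma(U)}\le\mathbb E\frac{\mathbf 1[G_{i'}\notin U'']}{1-\gamma(U'')}=1.$$
Sum over the $N=|\mathcal G_r|$ choices of $i'$. At least $N-M$ of them are not added, so $\mathbb E[1/(1-\gamma(U))]\le N/(N-M)$. The expectation in (6) is therefore at most $M/(N-M)\le2M/N$. Summing (6) over $i$ with (3) gives $CM$. □

We now fix the scales. Let
$$r_\ell=2^\ell C_3\delta,\qquad M_\ell=\lceil2^{-\ell}k/4\rceil,\qquad\ell=0,\dots,L,$$
where $L$ is the first index with $r_L\ge1$. Then $M_\ell\ge c\sqrt k$ and $M_\ell\le|\mathcal G_{r_\ell}|/2$. At scale $\ell$ we have $\Lambda\le C(1+\ell+\log C_3)$ and $\max\{1,r_\ell^{-2}\}\le4^{1-\ell}k/C_3^2$. A large enough $C_3$ therefore makes Lemma 5.3 applicable at every scale.

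Let $\mathcal E_1$ be the event that $T\le C_1k^{C_1}$ and that, for both players, the conclusion of Lemma 5.3 holds for every $S(r_\ell,M_\ell)$ and for one fixed $M_0$-subset of $\mathcal G_{r_0}$. It fails with probability at most $Ce^{-c\sqrt k}$.

Call $(x,y,v)$ an *$m$-equilibrium* if at most $m$ rows violate $(y,v)$ and at most $m$ columns violate $(x,v)$. Put $m_0=\lfloor k/200\rfloor<M_0/30$. On $\mathcal E_1$, the fixed subsets give
$$\begin{aligned}v&\ge\operatorname{sp}(y)/2-2r_0&&\text{if at most $m_0$ rows violate $(y,v)$,}\\ v&\le2r_0-\operatorname{sp}(x)/2&&\text{if at most $m_0$ columns violate $(x,v)$.}\end{aligned}\tag{7}$$
Fix an integer $K\ge\max\{10C_3,4\}$. Call a triple *confined* if $\operatorname{sp}(x)+\operatorname{sp}(y)+|v|\le K\delta$. By (7), every $m_0$-equilibrium is confined on $\mathcal E_1$.

### 5.2 Stability of the Equilibrium

Our aim is to show that an $m$-equilibrium with $m\ll k$ is close to the equilibrium. We compare $A$ with a deterministic game in four real variables.

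Let $X(a,a')$ be the set of mixed strategies with $|x|\le a$ and $p\cdot x\le a'$. Let $\mathcal X=X(K\delta,K\delta)$. Let $\mathcal D_1$ be the compact convex set of pairs in $[0,K\delta]^2$ for which $X(a,a')$ is nonempty. On it, define
$$\omega_1(a,a')=\mathbb E\max_{x\in X(a,a')}g\cdot x.$$
This function is nonnegative, concave and upper semicontinuous. Define $Y(b,b')$, $\mathcal Y$, $\mathcal D_2$ and $\omega_2$ likewise for the columns. By the minimax theorem of Sion (1958), the function
$$\Theta(a,a';b,b')=b\,\omega_1(a,a')-a\,\omega_2(b,b')-a'+b'$$
has a saddle point $(\bar a,\bar a';\bar b,\bar b')$, maximizing over $\mathcal D_1$ and minimizing over $\mathcal D_2$. Let $\theta$ be its value and $\bar\omega=\omega_1(\bar a,\bar a')$.

Put $\eta=k^{-1/4}$. *Grid points* are pairs of multiples of $\delta/k$. For $y\in\mathcal Y$, let $[y]\in\mathcal D_2$ be the grid point obtained by rounding $(|y|,q\cdot y)$ up. We write $x(F)=\sum_{i\in F}x_i$.

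**Lemma 5.5** *Every $x\in\mathcal X$ has at least $ck$ coordinates of size at least $c\delta^2$, and hence $|x|\ge c\delta$. Also $\omega_1\le C$. With probability at least $1-Ce^{-c\sqrt k}$, the vector $g$ is typical, meaning that:*

*(a) $\sum_{i\in F}x_i|g_i|\le x(F)/\beta+C\beta$ for all $x\in\mathcal X$, all sets $F$, and all $\beta=(m/k)^{1/4}$ with $m=1,\dots,k$;*

*(b) $\max_{X(a,a')}g\cdot x$ is within $\eta$ of $\omega_1(a,a')$ at $(\bar a,\bar a')$ and at every grid point of $\mathcal D_1$.*

**Proof** At least half the mass of $x$ lies on the at most $Ck$ rows with gap at most $2K\delta$. For small $c$, coordinates of size at least $c\delta^2$ thus carry mass at least $1/4$. By Cauchy–Schwarz, there are at least $k/(16K^2)$ of them.

Put $\Gamma_i=(|g_i|-1/\beta-\beta p_i/\delta)_+$. Then
$$\sum_{i\in F}x_i|g_i|\le x(F)/\beta+K\beta+K\delta|\Gamma|.$$
By (3), $\mathbb E|\Gamma|^2\le Ce^{-1/\beta}\beta^{-\alpha}k\le C\beta^2k$. Taking $\beta=1$ shows that $\omega_1\le C$.

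The function $|\Gamma|$ is $1$-Lipschitz in $g$, and $\beta\sqrt k\ge k^{1/4}$. Concentration gives (a). Each maximum in (b) is $K\delta$-Lipschitz, and there are $O(k^2)$ of them. Concentration gives (b). □

**Lemma 5.6** *For all $(b,b')\in\mathcal D_2$,*
$$\Theta(\bar a,\bar a';b,b')\ge\theta+c\delta\big(|b-\bar b|/\delta\big)^{\alpha+2}-\eta\delta.$$

**Proof** We first show that $\bar\omega\ge c$. Fix $x\in X(\bar a,\bar a')$. Among its coordinates of size at least $c\delta^2$, form between $ck$ and $k$ disjoint groups of four. On each group choose a vector of maximum norm $c\delta^2$ that is orthogonal to $x$, to $p$, and to the all-ones vector. Let $z$ be the sum of these vectors, each signed to have a nonnegative inner product with $g$. Then $|z|\le C\delta$ and $\mathbb E\,g\cdot z\ge c$.

For $0<\lambda\le1$, the vector $x+\lambda z$ is a mixed strategy. It has the same mean gap as $x$ and norm at most $\bar a+C\lambda^2\delta$. For small $\lambda$, mix it, with weight $C\lambda^2$, with the uniform distribution on $k$ rows of gap at most $\delta$. This brings both parameters back into $[0,K\delta]$. We obtain $(a,a')\in\mathcal D_1$ with
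$$a\le\bar a+C\lambda^2\delta,\qquad a'\le\bar a'+C\lambda^2\delta,\qquad\omega_1(a,a')\ge c\lambda.$$
The saddle inequality gives $\bar b\bar\omega\ge\bar bc\lambda-C\lambda^2\delta$. Since $\bar b\ge c\delta$, a small constant $\lambda$ yields $\bar\omega\ge c$.

Now put $E=\eta+(\Theta(\bar a,\bar a';b,b')-\theta)/\delta$. We must show that $|b-\bar b|\le C\delta E^{1/(\alpha+2)}$, and we may assume $E\le1$. Choose a typical $h$ for which (b) also holds at $(b,b')$. Define
$$H(u)=\bar\omega|u|-\bar a\,h\cdot u+q\cdot u-\bar a'.$$
For every $u\in\mathcal Y$ we have $H(u)\ge\Theta(\bar a,\bar a';[u])-C\eta\delta\ge\theta-C\eta\delta$.

Let $y$ and $\bar y$ maximize $h\cdot u$ over $Y(b,b')$ and $Y(\bar b,\bar b')$. Then
$$H(y)\le\theta+CE\delta-\bar\omega(b-|y|),\qquad H(\bar y)\le\theta+CE\delta-\bar\omega(\bar b-|\bar y|).$$
Apply the lower bound on $H$ at $y$, at $\bar y$, and at their midpoint. It shows that the nonnegative numbers
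$$b-|y|,\qquad\bar b-|\bar y|,\qquad|y|+|\bar y|-|y+\bar y|$$
are all at most $CE\delta$.

Put $w=y/|y|-\bar y/|\bar y|$. The identity $|y||\bar y||w|^2=(|y|+|\bar y|)^2-|y+\bar y|^2$ gives $|w|^2\le CE$. Sum the coordinates of $w$. Use Cauchy–Schwarz on the columns with gap at most $R\delta$. On the others, $y$ and $\bar y$ each have mass at most $K/R$. This gives
$$\Big|\frac1{|y|}-\frac1{|\bar y|}\Big|\le\frac C\delta\Big(R^{\alpha/2}\sqrt E+\frac1R\Big).$$
With $R=E^{-1/(\alpha+2)}$ we obtain $\big||y|-|\bar y|\big|\le C\delta E^{1/(\alpha+2)}$, and the claim follows. □

**Lemma 5.7** *Let $\kappa=1/(8\alpha+16)$. There is an event $\mathcal E\subseteq\mathcal E_1$ of probability at least $1-Ce^{-c\sqrt k}$ on which, for $1\le m\le m_0$, every $m$-equilibrium satisfies*
$$|x-x^*|+|y-y^*|\le C\delta(m/k)^\kappa.$$

**Proof** Put $\beta=(m/k)^{1/4}\ge\eta$. We claim that, with probability at least $1-Ce^{-c\sqrt k}$, all $y\in\mathcal Y$ and all sets $F$ of at most $m$ rows satisfy
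$$\max_{i\notin F}(Ay)_i\ge\theta+c\delta\big(\big||y|-\bar b\big|/\delta\big)^{\alpha+2}-C\beta\delta.\tag{8}$$
Apply (2), with one set of mixed strategies vanishing on $F$ for each $F$. It suffices to find, for typical $g,h$ and every $y,F$, a mixed strategy $x$ vanishing on $F$ for which
$$|y|\,g\cdot x-|x|\,h\cdot y-p\cdot x+q\cdot y\tag{9}$$
strictly exceeds the right side of (8).

Start with a maximizer of $g\cdot x$ over $X(\bar a,\bar a')$. Its mass on $F$ is at most $K\delta\sqrt m=K\beta^2$. Move this mass uniformly to $k-m$ rows outside $F$ with gap at most $\delta$. By Lemma 5.5, the resulting $x$ satisfies
$$g\cdot x\ge\bar\omega-C\beta,\qquad|x|\le\bar a+C\beta\delta,\qquad p\cdot x\le\bar a'+C\beta\delta.$$
Moreover $h\cdot y\le\omega_2([y])+\eta$, and this upper bound lies in $[0,C]$. So (9) is at least $\Theta(\bar a,\bar a';[y])-C\beta\delta$. Lemma 5.6 now proves (8), after increasing $C$.

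Let $\mathcal E$ be the event that $\mathcal E_1$ holds and that (8) holds for all $m\le m_0$ and both players. Exchanging the players replaces $\theta$ by $-\theta$. On $\mathcal E$, an $m$-equilibrium is confined, so the column version of (8) gives $v\le\theta+C\beta\delta$. The row version then gives
$$\big||y|-\bar b\big|\le C\delta\beta^{1/(\alpha+2)}.$$
This bound also applies to $(x^*,y^*,v^*)$ and to the midpoint of the two triples, since both are $m$-equilibria. Therefore
$$|y-y^*|^2=2|y|^2+2|y^*|^2-|y+y^*|^2\le C\delta^2\beta^{1/(\alpha+2)}.$$
The argument for $x$ is symmetric. □

Consequently, there is a constant $C_4$ with the following property. On $\mathcal E$, for every $m\ge1$, the column strategies of any two confined $2m$-equilibria are within $\rho_m\delta$ of each other, where
$$\rho_m=C_4\min\{1,m/k\}^\kappa.\tag{10}$$
For $2m>m_0$, this follows from confinement alone.

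### 5.3 Late Iterations

Let $\mu_t$ be the number of rows violating $(y_t,v_t)$. Call $t$ a *late row iteration* if $(x_t,y_t,v_t)$ is confined, $\mu_t\ge1$, and at most $\mu_t$ columns violate $(x_t,v_t)$. Every such iteration adds a row.

The idea of the next proof is that late strategies vary little. An unskilled row is then very unlikely to be chosen while another violating row has been passed over in all earlier iterations.

**Lemma 5.8** *The number of late row iterations, multiplied by $\mathbf 1_{\mathcal E}$, has expectation at most $Ck$.*

**Proof** Let $y^F$ be the optimal column strategy of the game with the rows $F$ deleted. For $|F|\le2$ it belongs to a $2$-equilibrium of $A$, which is confined on $\mathcal E$.

Call row $i$ *near* if $p_i\le8K\delta$, or if $|y^{\{i\}}|\le K\delta$ and $G_i\cdot y^{\{i\}}\ge p_i/4$. Since $y^{\{i\}}$ is independent of $G_i$, the second case has probability at most $\exp(-p_i^2/(32K^2\delta^2))$. By (3), the expected number of near rows is at most $Ck$. Call the other rows *far*. On $\mathcal E$, a far row has $p_i>8K\delta$ and $G_i\cdot y^{\{i\}}<p_i/4$.

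For $m=1,2,4,\dots$, let $Q_m$ count the late row iterations with $m\le\mu_t<2m$ that add a far row. Set $Q_m=0$ outside $\mathcal E$, and write $\rho=\rho_m$.

*Case 1: $m\ge2$.* For distinct rows $i,i'\ne i_0$, let $B_{ii'}$ be the event that $\mathcal E$ holds, row $i$ is added in an iteration $t$ counted by $Q_m$, and $i'$ violates $(y_t,v_t)$. Then
$$(m-1)Q_m\le\sum_{i,i'}\mathbf 1[B_{ii'}].\tag{11}$$

Work in the $F$-run with $F=\{i,i'\}$. On $B_{ii'}$, the index $t$ is the first iteration of this run in which $i$ scores above the threshold. Defined in this way, $t$ is independent of $G_{i'}$. Put $z_s=y_s-y^F$ and
$$Z_u(g)=\max\{g\cdot z_s-\tau_s:\ s\le u,\ |z_s|\le\rho\delta\}.$$
These functions are independent of $G_i$ and $G_{i'}$, and they are nondecreasing in $u$. Each is either $\rho\delta$-Lipschitz or identically $-\infty$.

On $B_{ii'}$, (10) gives $|z_t|\le\rho\delta$ and $|y^F-y^{\{i\}}|\le\rho\delta$. Confinement gives $\tau_t\ge v_t-q\cdot y_t\ge-K\delta$. Discard the two cases
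$$G_i\cdot(y^F-y^{\{i\}})>p_i/4\qquad\text{and}\qquad G_{i'}\cdot z_t>p_i/8.$$
In each, a Gaussian row is paired with an independent vector of norm at most $\rho\delta$. Each therefore has probability at most
$$\pi_i=\exp\big(-p_i^2/(128\rho^2\delta^2)\big).$$

In the remaining case $G_i\cdot y^F<p_i/2$. Since $i$ is added in iteration $t$,
$$Z_t(G_i)\ge G_i\cdot z_t-\tau_t>p_i/2.\tag{12}$$
Row $i'$ was not added before $t$, and it violates $(y_t,v_t)$. These two facts give, in turn,
$$Z_{t-1}(G_{i'})\le p_{i'}-G_{i'}\cdot y^F<K\delta+G_{i'}\cdot z_t\le p_i/4.\tag{13}$$

Let $t_0$ be the first iteration of the $F$-run in which the median of $Z_{t_0}(g)$ is at least $3p_i/8$. If there is none, let $t_0$ be one more than the length of that run. This index is independent of $G_i$ and $G_{i'}$. There are three possibilities.

- If $t<t_0$, then by (12) $Z_{t_0-1}(G_i)$ exceeds its median by $p_i/8$.
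- If $t>t_0$, then by (13) $Z_{t_0}(G_{i'})$ is below its median by $p_i/8$.
- If $t=t_0$, then by (12) $G_i\cdot z_{t_0}>3p_i/8$, while $|z_{t_0}|\le\rho\delta$.

Each has probability at most $\pi_i$. Hence $\Pr[B_{ii'}]\le5\pi_i$.

The event $B_{ii'}$ also forces $G_{i'}\cdot y_t>p_{i'}-K\delta$, where $|y_t|\le K\delta$ and $y_t$ is independent of $G_{i'}$. Hence $\Pr[B_{ii'}]\le5e^{-p_{i'}/(K\delta)}$ as well. Take the geometric mean of the two bounds, and use $p_i>8K\delta$ and $\rho\le C_4$:
$$\Pr[B_{ii'}]\le5\,e^{-c/\rho^2}\,e^{-c(p_i+p_{i'})/\delta}.$$
By (3) and (11),
$$\mathbb EQ_m\le Ck\cdot\frac km\,\exp\big(-c\max\{1,k/m\}^{2\kappa}\big).$$
The sum over powers of two is at most $Ck$.

*Case 2: $m=1$.* Work in the $\{i\}$-run and put $z_s=y_s-y^{\{i\}}$. If the far row $i$ is counted, then some $s\le C_1k^{C_1}$ has $|z_s|\le\rho_1\delta$ and
$$G_i\cdot z_s>\tau_s+3p_i/4>p_i/2.$$
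A union bound over $s$ and $i$ gives $\mathbb EQ_1\le Ck^C\exp(-ck^{2\kappa})\le C$. □

### 5.4 The Expected Number of Iterations

**Theorem 5.9** *For every $D\ge2$ there are constants $c,C>0$ with the following property. Let $A_{ij}=q_j-p_i+G_{ij}$, with $(k,D)$-regular gaps and independent standard Gaussians $G_{ij}$. Start the double-oracle algorithm from any fixed pair of pure strategies, and call both oracles in every iteration. Then*
$$ck\le\mathbb E\,k^*\le\mathbb E\,T\le Ck.$$

**Proof** For bounded $k$, use $k^*\ge1$ and Lemma 5.1. Now let $k$ be large.

On $\mathcal E$ we have $|x^*|\le K\delta$, so $k^*\ge k/K^2$ by Cauchy–Schwarz. This proves the lower bound. For the upper bound, Lemmas 5.1 and 5.7 give
$$\mathbb E[T\mathbf 1_{\mathcal E^c}]\le\big(\mathbb ET^2\cdot\Pr[\mathcal E^c]\big)^{1/2}\le C.$$
It remains to count iterations on $\mathcal E$.

Define the *level* $\ell_1$ of the row player in iteration $t$ as follows. It is $0$ if $\mu_t\le m_0$. Otherwise it is the least $\ell$ such that $M_\ell$ rows of $\mathcal G_{r_\ell}$ were added before iteration $t$, or $L+1$ if there is no such $\ell$. Define $\ell_2$ likewise for the columns.

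Restricted strategies are never violating. So (4) and (7) give
$$v_t\ge\operatorname{sp}(y_t)/2-2r_{\ell_1}\ \text{ if }\ell_1\le L,\qquad v_t\le2r_{\ell_2}-\operatorname{sp}(x_t)/2\ \text{ if }\ell_2\le L.\tag{14}$$
Let $\ell=\max\{\ell_1,\ell_2\}$.

*Case 1: $\ell\ge1$.* By symmetry, suppose that $\ell=\ell_1$. Then a row is added, and $t\le t(r_{\ell-1},M_{\ell-1})$. If $\ell\le L$, (14) gives $|y_t|\le8r_\ell=16r_{\ell-1}$. If $\ell=L+1$, then $|y_t|\le1\le r_{\ell-1}$. In both cases Lemma 5.4 counts this iteration at scale $\ell-1$. The expected total over all scales and both players is at most $C\sum_\ell M_\ell\le Ck$.

*Case 2: $\ell=0$.* By (14), the triple $(x_t,y_t,v_t)$ is confined. Unless it is the last, the iteration is therefore a late row iteration or a late column iteration. Lemma 5.8 bounds their expected number by $Ck$. □

**Corollary 5.10** *Consider $n\times n$ games with $p_i=q_i=\varepsilon(i-1)^\chi$, where $\varepsilon,\chi>0$. With constants depending only on $\chi$,*
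$$\mathbb E\,T=\Theta\big(\min\{n,\ 1+\varepsilon^{-2/(2\chi+1)}\}\big).$$

**Proof** Let $k$ be the largest integer in $\{1,\dots,n\}$ with $\varepsilon(k-1)^\chi\le k^{-1/2}$. It has the stated order. We have $N_a(r)=\min\{n,1+\lfloor(r/\varepsilon)^{1/\chi}\rfloor\}$. If $k<n$, maximality gives $\varepsilon k^\chi>\delta/\sqrt2$. It follows that the gaps are $(k,1+2^{1/\chi})$-regular. □

## 6. Discussion of the Results

**Optimality and cost.** Any method that starts with one pair, adds at most one strategy per player and iteration, and ends with the equilibrium inside its restricted game needs at least $k^*$ iterations. By Theorem 5.9, best responses attain this bound in expectation, up to a constant. The oracles need only the rows and columns of restricted strategies, so the algorithm reads $O((n_1+n_2)k)$ payoffs in expectation. For fixed $\varepsilon$ and $\chi$ in Corollary 5.10, the expected number of iterations stays bounded as $n\to\infty$.

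**The role of randomness.** The skills alone do not make the algorithm fast. Take $p_i=q_i=(i-1)/n$. Replace the noise by $G_{i,i+1}=1$, $G_{i+1,i}=-1$, and zeros elsewhere. This is a variant of the bigger-number game of Zhang and Sandholm (2024). The game restricted to $\{j,\dots,n\}$ has the pure equilibrium $(j,j)$, and the unique best response to $j>1$ is $j-1$. Starting from $(n,n)$, the algorithm takes $n$ iterations to find a pure equilibrium. With the same skills and Gaussian interactions, it takes $\Theta(n^{2/3})$ iterations in expectation, although the support is now far larger.

**Scope.** The theorem concerns matrix games. It covers the sequence-form algorithm of Bošanský et al. when each player moves once without observing the other, the run starts from a fixed pair, and both players are selected in every iteration. It does not cover deeper game trees, or their alternating and worse-player selection policies. The constants are large and depend on $D$. In particular, we obtain no useful bound when one player has vastly more strategies of top skill than the other.

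## 7. Conclusion

For random games of skill with regular gaps, the expected number of double-oracle iterations has the same order as the expected support size. For this class, the result settles the question of Bošanský et al. (2014) up to constant factors, and it shows that the original expansion rule is optimal in the same sense.

The general question remains open. Two natural next cases are very unbalanced random matrices and random game trees. Lemmas 5.2 and 5.4 use only that a best response maximizes a nonnegative combination of the entries of independent rows, so they may be useful in both.
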